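# A Converse to Bregman's Theorem for Half-Space Relaxation Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The half-space relaxation projection algorithm of Taddele, Kumam, Gebrie and Sitthithakerngkiet solves the multiple-set split feasibility problem by metric projections onto subgradient half-spaces. We ask what else could be used in place of this projection. In a real Hilbert space of dimension at least three, we consider every memoryless rule that depends continuously on the half-space and removes at least a fixed fraction of the violation. In infinite dimension, the rule is also assumed surjective and proper. We prove that either the rule takes Bregman steps for one fixed strictly convex differentiable function, or the iteration with the farthest half-space can cycle on a problem with a Slater point, both with and without a Halpern anchor. In finite dimension, among such rules that land on the boundary of the half-space, those that never cycle are exactly the Bregman projections. If a rule landing on the boundary must work for an interval of relaxation parameters, as in the algorithm above, only orthogonal projections for a fixed inner product remain. These characterizations fail in the plane.

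**Keywords:** multiple-set split feasibility problem; half-space relaxation; Bregman projection; variable metric; periodic orbit

**MSC:** 47H05; 47J25; 65K10; 90C25

## 1. Introduction

### 1.1. Split Feasibility and Half-Space Relaxation

Let $H$ be a real Hilbert space and let $A$ be a bounded linear operator from $H$ to another one. The Multiple-Set Split Feasibility Problem (MSSFP) of Censor et al. [1], which extends the problem of Censor and Elfving [2], asks for a point of

$$\Omega=\{x\in H:\ c_i(x)\le 0\ \text{ for all } i,\quad q_j(Ax)\le 0\ \text{ for all } j\}.\tag{1}$$

Throughout, the finitely many functions $c_i,q_j$ are convex and continuous, their subdifferentials are bounded on bounded sets, and $\Omega\neq\emptyset$.

Byrne's CQ algorithm [3] requires projections onto the constraint sets. Following Fukushima [4], Yang [5] replaced each set by the half-space obtained by linearizing its constraint. If $c(z)>0$ and $\xi\in\partial c(z)$, this half-space is

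$$\Gamma(z,v)=\{p\in H:\langle v,p-z\rangle\ge\|v\|^2\},\qquad v=-\frac{c(z)}{\|\xi\|^2}\,\xi,\tag{2}$$

and $z+v$ is the metric projection of $z$ onto it. If $c(z)\le0$, we put $v=0$. A range constraint fits this description with $c=q_j\circ A$. The vector $v$ is then the step of López et al. [6] with parameter $2$, and it does not involve $\|A\|$. We therefore list all constraints as $c_1,\dots,c_N$.

Taddele et al. [7] combined these half-spaces with an anchor $u$, a relaxation step and the choice of the farthest domain half-space. They proved strong convergence to $P_\Omega u$ ([7], Theorem 1). When the range constraints are void, their algorithm reads

$$z_n=(1-\alpha_n)x_n+\alpha_nu,\qquad x_{n+1}=(1-\beta)z_n+\beta\,(z_n+v_n),\tag{3}$$

where $v_n$ is the longest of the vectors (2). We form these vectors at $z_n$, as the proof and the experiments in [7] do. In the notation of [7], $\beta=\lambda_1\rho_n\beta_n/2$, and every constant $\beta\in(0,1)$ is admissible.

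### 1.2. Replacing the Metric Projection

In ([7], Example 1), each projection is computed from a quadratic program with matrix $2I$. One could use instead a matrix depending on the current point, a different norm, or a rule that comes from no minimization at all. For which replacements of $z+v$ does convergence survive?

Sufficient conditions are well known. Bregman [8] showed that successive projections work for the distances now named after him; see also [9], and [10,11] for split problems. Combettes and Vũ [12] allow a metric that varies with $n$ under a summability condition.

The closest results we know in the other direction are the following. Csiszár [13] derived separable Bregman projections from axioms that include locality and transitivity. Stiles [14] studied nearest-point maps in normed spaces of dimension at least three. He characterized Hilbert space by the convergence of their alternating products, for subspaces, to the nearest point of the intersection.

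Here we assume no underlying norm or distance, no smoothness and no prescribed limit. For the rules of Definition 1 below, in dimension at least three, we show that the absence of cycles alone produces a Bregman function (Theorem 1). We then show that the form (3), with $\beta$ ranging over an interval, leaves only a change of inner product (Theorem 2). To our knowledge, these necessity statements are new. The accompanying sufficiency statements follow the arguments of [7,8].

Some ingredients have precedents. The rescaling of pairwise directions in Lemma 9 resembles an argument of Gilboa and Schmeidler [15]. The link between closed curves and symmetric derivatives in Lemma 10 is familiar from Ville's axiom in consumer theory [16]. Cycles are used systematically to refute convergence of first-order methods in [17].

Section 2 collects the facts we need. Section 3 introduces the general iteration and proves the results. Section 4 gives explicit examples, and Section 5 concludes.

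## 2. Preliminary

For a strictly convex, continuously differentiable $h:H\to\mathbb R$, the Bregman distance is

$$D_h(p,z)=h(p)-h(z)-\langle\nabla h(z),p-z\rangle .$$

It is continuous, nonnegative, and zero only for $p=z$. Expanding the definition gives

$$D_h(p,z)-D_h(p,y)-D_h(y,z)=\langle\nabla h(y)-\nabla h(z),p-y\rangle.\tag{4}$$

The Bregman projection of $z$ onto a closed convex set is the minimizer of $D_h(\cdot,z)$ on that set. A *Slater point* is a point at which every $c_i$ is negative. Two nonzero vectors are called *parallel* if they span the same line. Below, $E$ denotes a finite-dimensional Euclidean space.

**Lemma 1** ([18], Section 9.1). *If $\Phi:E\to E$ is continuous and $\langle\Phi(v),v\rangle\ge0$ on a sphere centered at $0$, then $\Phi$ has a zero.*

**Lemma 2** (Gordan's alternative). *For $v_1,\dots,v_N\in H$, either some $e$ satisfies $\langle v_k,e\rangle>0$ for all $k$, or a nontrivial nonnegative combination of the $v_k$ vanishes.*

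**Lemma 3** ([19]). *If $F:E\to E$ is continuous and monotone, then $I+F$ is bijective, and its inverse is monotone and $1$-Lipschitz.*

**Lemma 4.** *Let $\dim H\ge2$. If $F:H\to H$ is continuous, strictly monotone, and maps every line into a line, then $F$ is affine.*

**Proof.** We use the following theorem [20]: a continuous injective map from a connected open subset of real projective $s$-space, $s\ge2$, into that space is the restriction of a projective transformation if it preserves collinearity. It applies to $P_EF|_E$ for each finite-dimensional subspace $E$ with $\dim E\ge2$. This map sends no point of $E$ to infinity, so it is affine. Since $E$ is arbitrary, $F$ is affine. $\square$

**Lemma 5** ([21]; see [7], Lemma 5). *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\{\delta_n\}$ is bounded above, $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Then $\limsup a_n\le\limsup\delta_n$.*

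## 3. Half-Space Relaxation with a General Step Rule

A half-space not containing $z$ equals $\Gamma(z,v)$ for exactly one $v\ne0$. A memoryless rule is therefore a function of $(z,v)$.

**Definition 1.** *A step rule is a map $S:H\times H\to H$ such that, for some $\mu>0$ and every $z\in H$:*

- **(S1)** *$S(z,\cdot)$ is continuous and $S(z,0)=z$;*
- **(S2)** *$\langle v,S(z,v)-z\rangle\ge\mu\|v\|^2$ for all $v$;*
- **(S3)** *$S(z,\cdot)$ is surjective and proper, that is, preimages of compact sets are compact.*

*The rule does not overshoot if $\langle v,S(z,v)-z\rangle\le\|v\|^2$ for all $z,v$. It is a projection rule if equality always holds.*

No regularity in $z$ is required. In finite dimension, (S3) follows from (S1) and (S2). Indeed, $\|v\|\le\|S(z,v)-z\|/\mu$ gives properness, and Lemma 1 applied to $S(z,\cdot)-y$ gives surjectivity.

**Definition 2.** *A step rule is a Bregman rule if there is a strictly convex, continuously differentiable $h:H\to\mathbb R$ with*

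$$\nabla h(S(z,v))-\nabla h(z)\in(0,\infty)\,v\qquad\text{for all } z \text{ and all } v\ne0.\tag{5}$$

By (4), this says that $S(z,v)$ is the Bregman projection of $z$ onto a translate of $\Gamma(z,v)$.

---

**Algorithm 1:** Half-space relaxation with the step rule $S$.

**Initialization:** Choose $u,x_1\in H$ and a sequence $\{\alpha_n\}$ satisfying one of the following:

- **(A0)** $\alpha_n=0$ for all $n$;
- **(A1)** $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Iterative Step:** Put $z_n=(1-\alpha_n)x_n+\alpha_nu$. Choose a subgradient of each $c_i$ at $z_n$, and let $v_n$ be a longest of the resulting vectors (2). Put

$$x_{n+1}=S(z_n,v_n).$$

---

A *run* is a sequence generated with some admissible choice of $u$, $x_1$, $\{\alpha_n\}$ and subgradients. These choices are arbitrary in ([7], Theorem 1) as well. A *cycle* is a run, on a problem with a Slater point, in which $\{z_n\}$ is periodic and never belongs to $\Omega$. In a cycle $x_n-z_n\to0$, so $\{x_n\}$ has no weak cluster point in $\Omega$.

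We call $S$ *acyclic* if it has no cycle under (A0) **or** has no cycle under (A1). Thus a rule that is not acyclic has cycles of both kinds.

The first lemma shows that choosing the farthest half-space gives no protection against a bad sequence of steps.

**Lemma 6.** *Let $\dim H\ge2$, let $w_1,\dots,w_N$ be distinct points with $N\ge2$, and let $V_1,\dots,V_N$ be nonempty compact subsets of $H\setminus\{0\}$. Suppose that some $p$ satisfies*

$$\langle v,p-w_k\rangle>\|v\|^2\qquad\text{for all } k \text{ and all } v\in V_k.\tag{6}$$

*Then there is a problem with $N$ constraints and a Slater point such that no $w_k$ lies in $\Omega$ and, whenever $z_n=w_k$, the subgradients can be chosen to make $v_n$ any prescribed element of $V_k$.*

**Proof.** By compactness, (6) is an open condition on $p$. We may therefore assume that $p$ lies on no line through two of the $w_k$. Let $L_k$ be the line through $p$ and $w_k$, and let $2r=\min_{j\ne k}\operatorname{dist}(w_j,L_k)>0$. For an integer $m\ge1$, define

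$$\ell_k(x)=\max_{v\in V_k}\Big(1-\frac{\langle v,x-w_k\rangle}{\|v\|^2}\Big),\qquad c_k(x)=\ell_k(x)+\Big(\frac{\operatorname{dist}(x,L_k)}{r}\Big)^{2m}.$$

These functions are convex and Lipschitz on bounded sets. Moreover, $c_k(p)<0$ and $c_k(w_k)=1$. For $v\in V_k$, the vector $-v/\|v\|^2$ is a subgradient of $c_k$ at $w_k$, and it yields $v$ in (2).

Let $C$, independent of $m$, bound all values $|\ell_k(w_j)|$ and the Lipschitz constants of the $\ell_k$. For $j\neq k$, put $d=\operatorname{dist}(w_j,L_k)$ and $P=(d/r)^{2m}\ge4^m$. For large $m$, any vector (2) produced by $c_k$ at $w_j$ has length at most

$$\frac{P+C}{2mP/d-C},$$

which tends to $0$ as $m\to\infty$. Fix $m$ so large that all these vectors are shorter than every element of $\bigcup_kV_k$. Then the prescribed element of $V_k$ is the longest vector at $w_k$. $\square$

For $x\ne y$, put $V(x,y)=\{v:S(x,v)=y\}$. This set is nonempty and does not contain $0$.

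**Lemma 7.** *Let $\dim H\ge2$ and let $S$ be acyclic. Let $w_1,\dots,w_N$ be distinct, $N\ge2$, and put $w_{N+1}=w_1$. There are $v_k\in V(w_k,w_{k+1})$, $k=2,\dots,N$, such that for every $v_1\in V(w_1,w_2)$ the system*

$$\langle v_k,p-w_k\rangle>\|v_k\|^2,\qquad k=1,\dots,N,\tag{7}$$

*has no solution $p$. In particular, a nontrivial nonnegative combination of $v_1,\dots,v_N$ vanishes.*

**Proof.** Put $u=w_2$ and take $t_j\in(0,1)$ with $t_j\to0$. For $k\ge2$, use (S3) to choose $v_k^j$ with

$$S(w_k,v_k^j)=\frac{w_{k+1}-t_ju}{1-t_j}.\tag{8}$$

By properness and continuity, after passing to a subsequence we have $v_k^j\to v_k\in V(w_k,w_{k+1})$ for all $k\ge2$. Now take any $v_1\in V(w_1,w_2)$ and put $v_1^j=v_1$. Since $u=w_2$, (8) also holds for $k=1$.

Suppose that $p$ solves (7). After we discard finitely many $j$, the compact sets $V_k=\{v_k\}\cup\{v_k^j:j\ge1\}$ satisfy (6). Consider the problem given by Lemma 6.

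Under (A0), start at $w_1$ and select $v_k$ at $w_k$. This is a cycle.

Under (A1), put $\alpha_n=t_{j(n)}$, where $j(n)\to\infty$ so slowly that $\sum\alpha_n=\infty$. Choose $x_1$ with $z_1=w_1$. When $z_n=w_k$, select $v_k^{j(n+1)}$. Then (8) gives $z_{n+1}=w_{k+1}$, so this is also a cycle.

Thus $S$ has cycles of both kinds, a contradiction. Finally, if $\langle v_k,e\rangle>0$ for all $k$, then a large multiple of $e$ solves (7). Lemma 2 gives the last assertion. $\square$

We apply this first with two and three points.

**Lemma 8.** *Let $\dim H\ge3$ and let $S$ be acyclic. For $x\ne y$, all vectors of $V(x,y)$ are positive multiples of one unit vector $\nu(x,y)$. Moreover:*

*(i) $\nu(y,x)=-\nu(x,y)$, and $\langle\nu(x,y),y-x\rangle\ge\mu\|v\|>0$ for all $v\in V(x,y)$.*

*(ii) $\nu$ is continuous in each variable separately.*

*(iii) For distinct $x,y,z$,*

$$\nu(y,z)\in\operatorname{span}\{\nu(x,y),\nu(x,z)\}.\tag{9}$$

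*Either $\nu(x,y),\nu(y,z),\nu(z,x)$ are all parallel, or no two of them are. In the second case they satisfy exactly one linear relation up to scaling, and its coefficients can be taken strictly positive.*

*(iv) For $a\in H$ and a subspace $\Pi$ of dimension at most two, the set $\{y\ne a:\nu(a,y)\notin\Pi\}$ is open and dense.*

**Proof.** By Lemma 7 with $N=2$, every element of $V(x,y)$ is a negative multiple of one fixed element of $V(y,x)$. Hence $\nu$ is well defined and antisymmetric. The inequality in (i) is (S2).

(ii) Let $y_j\to y\ne x$ and $v^j\in V(x,y_j)$. By (S3) and (S1), every subsequence of $\{v^j\}$ has a further subsequence converging to an element of $V(x,y)$. Thus $\nu(x,y_j)\to\nu(x,y)$. Antisymmetry gives continuity in the first variable.

(iii) By Lemma 7 with $N=3$, the vectors $\nu(x,y),\nu(y,z),\nu(z,x)$ satisfy a nontrivial nonnegative relation. This proves (9) when $\nu(x,y)$ and $\nu(x,z)$ are independent.

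Suppose instead that they are parallel, and write $y=S(x,v)$. For $e\notin\mathbb Rv$, put $y_t=S(x,v+te)$. For small $t\ne0$, the points $x,y_t,z$ are distinct, and $\nu(x,y_t),\nu(x,z)$ form a basis of $\operatorname{span}\{v,e\}$. Hence $\nu(y_t,z)$ lies in this plane, and by (ii) so does $\nu(y,z)$. Since $\dim H\ge3$, the intersection of these planes over all $e$ is $\mathbb Rv$. This proves (9).

Applying (9) at each vertex gives the dichotomy. Three pairwise independent vectors in a plane satisfy a unique relation up to scaling, with no zero coefficient. The nonnegative relation is therefore strictly positive.

(iv) Openness follows from (ii). If $y\neq z$ and $\nu(a,y),\nu(a,z)\in\Pi$, then $\nu(y,z)\in\Pi$ by (9), and so $z-y\notin\Pi^\perp$ by (i). Since $\Pi^\perp\ne\{0\}$, the set $\{y\ne a:\nu(a,y)\in\Pi\}$ contains no ball. $\square$

Next we show that the directions $\nu(x,y)$ come from the increments of a single map.

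**Lemma 9.** *Under the assumptions of Lemma 8, there is a continuous, strictly monotone $F:H\to H$ with*

$$F(y)-F(x)\in(0,\infty)\,\nu(x,y)\qquad\text{for all }x\ne y.\tag{10}$$

*It is unique up to a positive factor and an additive constant.*

**Proof.** Fix $a\ne b$ and put $f=\nu(a,b)$. The set $U=\{x\ne a:\nu(a,x)\notin\mathbb Rf\}$ is open and dense. For $x\in U$, Lemma 8(iii) applied to $a,b,x$ gives unique $\sigma(x),\sigma'(x)>0$ such that

$$F(x):=\sigma(x)\,\nu(a,x)=f+\sigma'(x)\,\nu(b,x).\tag{11}$$

The vectors $\nu(a,x),\nu(b,x)$ are independent and continuous in $x$, so $F$ is continuous on $U$.

Let $x,y\in U$ be such that $f,\nu(a,x),\nu(a,y)$ are independent. Then $f,F(x),F(y)$ are independent. Using (9) at $a$ and at $b$, we get

$$\nu(x,y)\in\operatorname{span}\{F(x),F(y)\}\cap\operatorname{span}\{F(x)-f,F(y)-f\}=\mathbb R\,(F(y)-F(x)).$$

Write $F(y)-F(x)=\tau\nu(x,y)$. Then

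$$\sigma(x)\nu(a,x)+\tau\nu(x,y)+\sigma(y)\nu(y,a)=0,$$

so $\tau>0$ by Lemma 8(iii). For fixed $x\in U$, such points $y$ are dense by Lemma 8(iv). By continuity,

$$F(y)-F(x)\in[0,\infty)\,\nu(x,y)\tag{12}$$

for all distinct $x,y\in U$.

Now let $x_0\in H$. By Lemma 8(iv), there are $y_1,y_2\in U\setminus\{x_0\}$ with $\nu(y_1,x_0),\nu(y_2,x_0)$ independent. For $x\in U$ near $x_0$, (12) gives

$$F(x)=F(y_1)+t_1(x)\,\nu(y_1,x)=F(y_2)+t_2(x)\,\nu(y_2,x).$$

As $x\to x_0$, the two directions tend to independent vectors. Hence $t_1(x)$ and $t_2(x)$ converge, and so does $F(x)$. Thus $F$ extends continuously to $H$. Passing to the limit in one variable at a time, we obtain (12) for all $x\ne y$.

Suppose that $F(x)=F(y)$ with $x\neq y$. For the dense set of $w$ with $\nu(x,w)\notin\mathbb R\nu(x,y)$, the vector $F(w)-F(x)$ is a multiple of each of the independent vectors $\nu(x,w)$ and $\nu(y,w)$. It is therefore zero, and $F$ is constant. This contradicts (11) and Lemma 8(iv). Hence (10) holds, and Lemma 8(i) gives strict monotonicity.

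Finally, any continuous map satisfying (10) can be normalized to take the values $0$ and $f$ at $a$ and $b$. It then satisfies (11) on $U$, which proves uniqueness. $\square$

Longer polygons now force $F$ to be a gradient. Since $F$ is only known to be continuous, we work with its resolvent.

**Lemma 10.** *The map $F$ of Lemma 9 is the gradient of a strictly convex, continuously differentiable function.*

**Proof.** Fix a finite-dimensional subspace $E$. Put $F_E=P_EF|_E$ and $R=(I+F_E)^{-1}$, so that $F_E(R(q))=q-R(q)$. By Lemma 3 and Rademacher's theorem, $R$ is differentiable almost everywhere. Let $B$ be its derivative at a point $q_0$. We claim that $B$ is symmetric.

Suppose not. Write $C=(I-B)^{T}B=\Sigma+\Lambda$, with $\Sigma$ symmetric and $\Lambda$ skew. Then $2\Lambda=B-B^T\ne0$. Monotonicity of $F_E$ gives

$$\langle\Sigma q,q\rangle=\langle Bq,(I-B)q\rangle\ge0\qquad(q\in E).$$

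Take a plane on which the form $\langle\Lambda\cdot,\cdot\rangle$ is nonzero, and a basis $a,b$ of it with

$$\langle\Sigma a,b\rangle=0,\qquad\langle\Lambda a,b\rangle=-1.$$

Both $\langle\Sigma a,a\rangle$ and $\langle\Sigma b,b\rangle$ are nonnegative. Replacing $(a,b)$ by $(\lambda a,b/\lambda)$ for a suitable $\lambda>0$, we may assume that they differ by at most $1$. The ellipse $\gamma(t)=a\cos t+b\sin t$ then satisfies

$$\langle C\gamma(t),\gamma'(t)\rangle=-1+\big(\langle\Sigma b,b\rangle-\langle\Sigma a,a\rangle\big)\sin t\cos t\le-\tfrac12 .$$

Put $\gamma_k=\gamma(2\pi k/N)$ and $d_k=\gamma_{k+1}-\gamma_k$. Uniformly in $k$,

$$\big\langle C(\gamma_k+d_k/\mu),d_k\big\rangle\le-\pi/N+O(N^{-2}).$$

Fix $N$ so large that all these numbers are negative.

For $\varepsilon>0$, let $p=R(q_0)$ and $w_k=R(q_0+\varepsilon\gamma_k)$. The points $w_1,\dots,w_N$ are distinct because $R$ is injective. Since they and $p$ lie in $E$, differentiability at $q_0$ gives

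$$\Big\langle F(w_{k+1})-F(w_k),\ w_k-p+\frac{w_{k+1}-w_k}{\mu}\Big\rangle=\varepsilon^2\big\langle C(\gamma_k+d_k/\mu),d_k\big\rangle+o(\varepsilon^2).$$

For small $\varepsilon$, this is negative for every $k$. Write $\nu_k=\nu(w_k,w_{k+1})$. By (10) and Lemma 8(i),

$$\langle\nu_k,p-w_k\rangle>\frac{\langle\nu_k,w_{k+1}-w_k\rangle}{\mu}\ge\|v\|\qquad\text{for all }v\in V(w_k,w_{k+1}).$$

Thus $p$ solves (7) for every choice of the $v_k$, contrary to Lemma 7. The claim follows.

A Lipschitz field on $E$ whose derivative is symmetric almost everywhere has zero distributional curl, so $R=\nabla\varphi$. The function $\varphi$ is convex because $R$ is monotone. Its conjugate satisfies $\partial\varphi^*=R^{-1}=I+F_E$, which is everywhere defined and single-valued. Hence $F_E=\nabla(\varphi^*-\frac12\|\cdot\|^2)$.

Define $h(x)=\int_0^1\langle F(tx),x\rangle\,dt$. Applying the above to $E=\operatorname{span}\{x,y\}$, we obtain

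$$h(y)-h(x)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt .$$

Continuity of $F$ gives $\nabla h=F$, and strict monotonicity gives strict convexity. $\square$

For the converse we use a standard descent argument.

**Lemma 11.** *Let $\dim H<\infty$, let $S$ be a step rule, and let $D:H\times H\to[0,\infty)$ be continuous and zero exactly on the diagonal. Suppose that for every closed ball $K$ and every $\varepsilon>0$ there is $\delta>0$ such that*

$$D(p,S(z,v))\le D(p,z)-\delta\tag{13}$$

*whenever $p,z,S(z,v)\in K$, $\|v\|\ge\varepsilon$ and $p\in\Gamma(z,v)$. Then all cluster points of every bounded run lie in $\Omega$. Under (A0), every bounded run converges.*

**Proof.** Let $K$ contain $u$, all $x_n$, and a point of $\Omega$. The function $W(x)=\min_{p\in\Omega\cap K}D(p,x)$ is continuous, and its zero set is $\Omega\cap K$. Since $\Omega\subset\Gamma(z_n,v_n)$, we have $W(x_{n+1})\le W(z_n)$. Also, $W(z_n)-W(x_n)\to0$ because $z_n-x_n\to0$.

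Fix $\eta>0$. On the compact set $\{z\in K:W(z)\ge\eta\}$, the function $\max_ic_i$ has a positive lower bound, and all subgradients are bounded. Hence there is $\varepsilon>0$ such that $W(z_n)\ge\eta$ implies $\|v_n\|\ge\varepsilon$. Take the corresponding $\delta$. For large $n$,

$$W(z_{n+1})\le\begin{cases}W(z_n)-\delta/2,&\text{if }W(z_n)\ge\eta,\\ 2\eta,&\text{otherwise.}\end{cases}$$

Thus $\limsup W(z_n)\le2\eta$, and the first assertion follows. Under (A0), take a cluster point $p\in\Omega$. Then $D(p,x_n)$ decreases to $0$, so $p$ is the only cluster point. $\square$

**Theorem 1.** *Let $S$ be a step rule on $H$.*

*(i) If $\dim H\ge3$ and $S$ is acyclic, then $S$ is a Bregman rule. The function $h$ is unique up to a positive factor and the addition of an affine function.*

*(ii) If $\dim H<\infty$ and $S$ is a Bregman rule that does not overshoot, then all cluster points of every bounded run lie in $\Omega$, and under (A0) every bounded run converges. In particular, $S$ has no cycle of either kind.*

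**Proof.** (i) For $v\ne0$, (S2) gives $S(z,v)\ne z$, and $\nu(z,S(z,v))=v/\|v\|$. Since $S(z,\cdot)$ is surjective, (5) is equivalent to (10) with $F=\nabla h$. The result follows from Lemmas 9 and 10.

(ii) Let $y=S(z,v)$ and $p\in\Gamma(z,v)$. Since $S$ does not overshoot, $\langle v,p-y\rangle\ge0$. By (4) and (5),

$$D_h(p,y)\le D_h(p,z)-D_h(y,z).\tag{14}$$

By (S2), $\|y-z\|\ge\mu\|v\|$. Compactness now gives (13) for $D=D_h$, and Lemma 11 applies. $\square$

**Remark 1.**

i. Acyclicity was used only through Lemma 7. If (7) has a solution, then applying $S$ to the half-spaces $\Gamma(w_k,v_k)$ in cyclic order also gives a periodic infeasible orbit. Hence, in dimension at least three, every step rule that is not a Bregman rule also cycles under cyclic control on a strictly feasible system of *linear* inequalities. This is the converse to Bregman's theorem referred to in the title.

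ii. Some restriction on overshooting is needed in Theorem 1(ii). The Bregman rule $S(z,v)=z+3v$ alternates between $3e$ and $-3e$ for the constraint $|\langle e,x\rangle|-1\le0$, where $\|e\|=1$.

**Corollary 1.** *Let $3\le\dim H<\infty$. The acyclic projection rules are exactly the Bregman projections onto $\Gamma(z,v)$ generated by strictly convex differentiable functions $h:H\to\mathbb R$.*

**Proof.** If $S$ is an acyclic projection rule, then $S(z,v)\in\Gamma(z,v)$. By Theorem 1(i) and (14), it minimizes $D_h(\cdot,z)$ there.

Conversely, let $h$ be given. It is automatically continuously differentiable. The strictly convex function $D_h(\cdot,z)$ attains its minimum at $z$, so its sublevel sets are bounded. For $v\ne0$, it has a unique minimizer $y(v)$ on $\Gamma(z,v)$, characterized by

$$\langle v,y-z\rangle=\|v\|^2,\qquad\nabla h(y)-\nabla h(z)\in[0,\infty)\,v.$$

The multiplier is positive because $y\neq z$. The bound $D_h(y(v),z)\le D_h(z+v,z)$ shows that $y(v)$ is locally bounded and tends to $z$ as $v\to0$. The two conditions pass to limits at $v\neq0$, so $y(\cdot)$ is continuous. It is thus a projection rule satisfying (5), and Theorem 1(ii) applies. $\square$

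We now return to (3). For a projection rule $T$ and $\beta\in(0,1]$, put

$$T_\beta(z,v)=(1-\beta)z+\beta\,T(z,v).$$

This is a step rule with $\mu=\beta$. If $G$ is bounded, self-adjoint, positive and invertible, the orthogonal projection for the inner product $\langle x,y\rangle_G=\langle Gx,y\rangle$ is the rule

$$T(z,v)=z+\frac{\|v\|^2}{\langle v,G^{-1}v\rangle}\,G^{-1}v\qquad(v\neq0).\tag{15}$$

**Theorem 2.** *Let $\dim H\ge3$ and let $T$ be a projection rule. The following are equivalent:*

*(i) $T_\beta$ is acyclic for all $\beta$ in some nonempty open subinterval of $(0,1)$.*

*(ii) $T$ has the form (15) for one fixed $G$.*

*(iii) For every $\beta\in(0,1]$, every run with $S=T_\beta$ under (A1) converges strongly to a point of $\Omega$.*

*In this case the limit is the point of $\Omega$ nearest to $u$ in the norm $\|\cdot\|_G$. It equals $P_\Omega u$ for all problems and anchors only if $T(z,v)=z+v$.*

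**Proof.** (i)$\Rightarrow$(ii). Choose $\beta$ and $\beta'=(1+1/m)\beta$ in the interval, with $m$ a positive integer. Let $\nu,\nu'$ be the direction fields of $T_\beta,T_{\beta'}$, and let $h$ be the function of Theorem 1 for $T_\beta$.

If $T_\beta(x,v)=x+w$, then $T_{\beta'}(x,v)=x+w+w/m$. By surjectivity,

$$\nu(x,x+w)=\nu'(x,x+w+w/m)\qquad\text{for all }x\text{ and all }w\ne0.$$

Put $y=x+w+w/m$ and apply this identity also to $y$ and $-w$. Antisymmetry gives

$$\nu(x,x+w)=-\nu'(y,x)=-\nu(y,y-w)=\nu(x+w/m,\ x+w+w/m).$$

Repeating this $m$ times, we get $\nu(x,x+w)=\nu(x+w,x+2w)$. By (10), the points $\nabla h(x+kw)$, $k\in\mathbb Z$, are collinear. Replacing $w$ by $w/j$ and using continuity, we see that $\nabla h$ maps every line into a line.

By Lemma 4, $\nabla h(x)=Gx+g$. The operator $G$ is bounded and self-adjoint, and $\langle Gx,x\rangle>0$ for $x\ne0$. By (5), $G(T(z,v)-z)$ is a positive multiple of $v$ for every $v\neq0$. Hence $G$ is surjective, and so invertible. The identity $\langle v,T(z,v)-z\rangle=\|v\|^2$ now gives (15).

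(ii)$\Rightarrow$(iii). We follow the argument of [7]. Let $\bar x$ be the $G$-nearest point of $\Omega$ to $u$. Inequality (14) does not use finite dimension, and for $h=\frac12\|\cdot\|_G^2$ it reads

$$\|x_{n+1}-\bar x\|_G^2\le\|z_n-\bar x\|_G^2-\|x_{n+1}-z_n\|_G^2 .$$

Hence the run is bounded, and $a_n=\|x_n-\bar x\|_G^2$ satisfies the assumptions of Lemma 5 with

$$\delta_n=2\langle u-\bar x,z_n-\bar x\rangle_G-\|x_{n+1}-z_n\|_G^2/\alpha_n .$$

In particular, $\limsup\delta_n$ is finite. Take a subsequence that realizes it and along which $z_n$ converges weakly to some $p$. Along this subsequence, $\beta\|v_n\|\le\|x_{n+1}-z_n\|\to0$. Since the subgradients are bounded and $v_n$ is longest, $\limsup c_i(z_n)\le0$ along it for each $i$. Weak lower semicontinuity gives $p\in\Omega$. Therefore $\limsup\delta_n\le2\langle u-\bar x,p-\bar x\rangle_G\le0$, and $x_n\to\bar x$.

The implication (iii)$\Rightarrow$(i) is immediate. For the last assertion, take $\Omega=\Gamma(z,v)$ and $u=z$. $\square$

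For rules that move along straight lines, a single relaxation parameter suffices.

**Corollary 2.** *Let $\dim H\ge3$ and let $T$ be a projection rule with $T(z,tv)-z=t\,(T(z,v)-z)$ for all $t>0$. If $T_\beta$ is acyclic for one $\beta\in(0,1]$, then $T$ has the form (15). In particular, let $H=\mathbb R^s$, $s\ge3$, and*

$$T(z,v)=z+\frac{\|v\|^2}{\langle v,M(z)v\rangle}\,M(z)v,\tag{16}$$

*where the matrices $M(z)$ satisfy $\langle v,M(z)v\rangle>0$ for $v\ne0$. Then $T_\beta$ is acyclic if and only if all $M(z)$ are positive multiples of one symmetric matrix.*

**Proof.** Let $h$ be given by Theorem 1. If $T_\beta(x,v)=x+w$, then $T_\beta(x,tv)=x+tw$, so $\nabla h(x+tw)\in\nabla h(x)+\mathbb Rv$ for $t>0$. Thus the injective map $\nabla h$ sends every ray, and hence every line, into a line. The form (15) follows as in Theorem 2.

The rules (15) and (16) coincide exactly when, for each $z$, every nonzero vector is an eigenvector of $GM(z)$. This means that $M(z)$ is a multiple of $G^{-1}$, necessarily a positive one. Sufficiency follows from Theorem 2. $\square$

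## 4. Examples

In the first two examples, $T$ is the nearest-point map for the $\ell_4$ norm:

$$T(z,v)=z+\frac{\|v\|^2}{\sum_i|v^{(i)}|^{4/3}}\;v^{1/3}.\tag{17}$$

Here $v^{(i)}$ are the coordinates of $v$, and $v^{1/3}$ is the vector of their real cube roots.

**Example 1** (A cycle on three linear inequalities). In $\mathbb R^3$, let

$$c_i(x)=9-9x^{(i)}+x^{(1)}+x^{(2)}+x^{(3)},\qquad i=1,2,3.$$

The point $(2,2,2)$ is a Slater point, and the three gradients have equal length. At $(-1,0,1)$, the constraint values are $18,9,0$. The farthest half-space is therefore the first, and $v=\frac{18}{66}(8,-1,-1)$. The step in (17) is $(2,-1,-1)$. By cyclic symmetry, the run under (A0) is

$$(-1,0,1)\to(1,-1,0)\to(0,1,-1)\to(-1,0,1)\to\cdots.$$

**Example 2** (The plane is an exception). Take (17) in $\mathbb R^2$, and let $D(p,x)=\|x-p\|_{4/3}$. This choice comes from the antinorm of a normed plane; see [22].

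Let $v\neq0$ and $p\in\Gamma(z,v)$, and let $x$ move along the segment from $z$ to $T(z,v)$. Put $a_i=v^{(i)}(x^{(i)}-p^{(i)})$. Before the endpoint, $a_1+a_2=\langle v,x-p\rangle<0$. The derivative of $D(p,x)^{4/3}$ along the segment is a positive multiple of $a_1^{1/3}+a_2^{1/3}$, which has the sign of $a_1+a_2$. Hence

$$D(p,T_\beta(z,v))<D(p,z)\qquad\text{for all }\beta\in(0,1].$$

Since $\|v\|\le\|p-z\|$, compactness gives (13). All runs are bounded, because $D(p,x_{n+1})\le\max\{D(p,x_n),D(p,u)\}$ for $p\in\Omega$. By Lemma 11, $T_\beta$ has no cycles, and every run under (A0) converges to a solution.

However, $T_\beta$ is not a Bregman rule. Once $h$ is given, the proof of Corollary 2 needs only $\dim H\geq 2$, and it would make $v^{1/3}$ parallel to $G^{-1}v$ for all $v\neq0$. The vectors $(1,0)$, $(0,1)$, $(1,1)$ then force $G$ to be scalar, which fails for $v=(8,1)$. Thus dimension three is needed in both Theorem 1(i) and Theorem 2.

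**Example 3** (The shortest cycle can be arbitrarily long). In $\mathbb R^3$, take (16) with the constant matrix $M=(I+\varepsilon J)^{-1}$, where $J$ is skew, $\|J\|=1$ and $\varepsilon>0$. Since $M$ is not symmetric, Corollary 2 shows that the rule has cycles.

Consider a cycle $w_1,\dots,w_P$ under (A0), with steps $d_k=w_{k+1}-w_k$, and let $p\in\Omega$. The vector $(I+\varepsilon J)d_k$ is a positive multiple of the selected vector $v$, so $\langle(I+\varepsilon J)d_k,w_{k+1}-p\rangle\le0$. Summing and using $\sum_kd_k=0$, we get

$$0\ge\sum_k\langle(I+\varepsilon J)d_k,w_{k+1}-w_1\rangle\ge\frac12\sum_k\|d_k\|^2-\varepsilon\Big(\sum_k\|d_k\|\Big)^2\ge\Big(\frac12-\varepsilon P\Big)\sum_k\|d_k\|^2 .$$

Hence $P\ge1/(2\varepsilon)$. Excluding cycles only up to a fixed length would therefore not suffice in Theorem 1(i).

## 5. Conclusions

We have determined how far the projection in the half-space relaxation iteration (3) can be changed within the class of Definition 1. In dimension at least three, a step rule that avoids cycles must be a Bregman rule. A projection rule that does so for an interval of relaxation parameters must be orthogonal for a fixed inner product. If the limit is also to be $P_\Omega u$, as in [7], the metric projection is the only choice.

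The sufficiency statement for general Bregman rules was proved only in finite dimension, for bounded runs and without overshooting. Our counterexamples use as many constraints as the cycle has points. We have not determined whether a bounded number of constraints suffices, nor classified the acyclic rules in the plane.
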